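# Tail expansions of strictly stable distributions on convex cones with a sub-invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group estimator of the tail index is defined on any normed cone, but its rate for stable samples is usually derived from Fristedt's expansion of the tail of the Euclidean norm in powers of $x^{-\alpha}$. We determine how much of this expansion survives on a cone with a complete separable sub-invariant metric. For every $\alpha>0$ it holds with remainder $O(x^{-\alpha-1})$, times a logarithm if $1/\alpha$ is an integer, and this is sharp. When the norm has directional derivatives we compute the next term. In a separable Banach space, with $\alpha<2$, this term vanishes for all strictly $\alpha$-stable laws if and only if the norm is Gâteaux smooth. For $1<\alpha<2$ we characterise the norms on such spaces for which the second term is always $O(x^{-2\alpha})$. The critical number of groups for the estimator is deduced.

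## 1 Introduction

A random element $X$ of a convex cone $\mathbb K$ is *strictly $\alpha$-stable*, $\alpha>0$, if
$$a^{1/\alpha}X_1+b^{1/\alpha}X_2\overset{\mathcal L}{=}(a+b)^{1/\alpha}X,\qquad a,b>0,\tag{1.1}$$
where $X_1,X_2,\dots$ are independent copies of $X$. The addition may be the sum of vectors, the Minkowski sum of sets or the maximum, see [8]. We are interested in the tail $G(x)=\mathbf P\{\|X\|>x\}$.

The motivation is the estimation method of Davydov, Paulauskas and Račkauskas [9]. A sample of size $N$ is cut into $n=[N^r]$ groups of $m=[N/n]$ elements, $0<r<1$. In the $i$-th group, let $\varkappa_{m,i}$ be the ratio of the second largest norm to the largest one, and let $\theta_{m,i}$ be the direction of the largest element. The tail index and the normalised spectral measure are estimated by
$$\hat\alpha_N=\frac{S_n}{n-S_n},\quad S_n=\sum_{i=1}^n\varkappa_{m,i},\qquad \hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_{m,i}}.$$
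Davydov and Liu [7] carried the method, and the following result of Paulauskas, over to normed cones.

**Theorem A** ([15], [7]). *Suppose that the observations are i.i.d. and regularly varying, and that the tail of their norm is $C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta})$ with $C_1>0$, $\beta>\alpha$. If $r<2(\beta-\alpha)/(2\beta-\alpha)$, then*
$$\sqrt n\,(\hat\alpha_N-\alpha)\Rightarrow\mathcal N\Big(0,\frac{\alpha(\alpha+1)^2}{\alpha+2}\Big).\tag{1.2}$$

To choose $r$ one has to know $\beta$. For stable samples, [7] appeals to the formula of Fristedt [13],
$$G(x)=c_1x^{-\alpha}+c_2x^{-2\alpha}+O(x^{-3\alpha}),\tag{1.3}$$
which gives $\beta=2\alpha$ and allows every $r<2/3$. This formula concerns the Euclidean norm in $\mathbb R^d$. We ask what replaces it on a cone.

We answer for cones with a sub-invariant norm, and the answer has three parts.

- The expansion in powers of $x^{-\alpha}$ always holds down to the order $x^{-\alpha-1}$, up to a logarithm, and in general no further. In particular (1.3) is true on all such cones if and only if $\alpha<1/2$.
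- If the norm has directional derivatives, the term of order $x^{-\alpha-1}$ has an explicit coefficient. In a separable Banach space it is produced by the corners of the unit ball.
- In a separable Banach space with $1<\alpha<2$, the relation $G(x)=c_1x^{-\alpha}+O(x^{-2\alpha})$ holds for all strictly $\alpha$-stable laws if and only if
$$\sup_{\|\theta\|=\|\eta\|=1}\int_0^1\frac{\|\theta+u\eta\|+\|\theta-u\eta\|-2}{u^{1+\alpha}}\,du<\infty.\tag{1.4}$$

It follows that, for $\alpha>1$, the bound $2/3$ must in general be replaced by $2/(2+\alpha)$. For $1<\alpha<2$ this happens already in the plane with the $\ell^1$ norm.

The closest earlier work is that of Smorodina [16], who obtained asymptotic expansions for *smooth* homogeneous functionals of strictly stable vectors in Banach spaces. Our expansion needs neither smoothness nor a linear structure, and our criteria are necessary as well as sufficient. Terms of order $x^{-\alpha-1}$ are familiar for convolutions on the line, see [3]. The first term of $G$ in vector spaces is classical [1], [2], [6]. On cones, stable laws are analysed in [8] and [11] by means of separating characters, which we do not assume. Our coefficients come from the factorial moment expansion of Poisson functionals [4]. The main task is to control that expansion for a discontinuous functional and an infinite intensity measure.

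Section 2 fixes the setting. The expansions are stated in Section 3 and applied to the estimators in Section 4. The longer proofs are collected in Section 5.

## 2 Preliminaries

We use the framework of [8].

**Definition 2.1.** A *sub-invariant cone* is a complete separable metric space $(\mathbb K,d)$ with a continuous, commutative and associative addition having a neutral element $\mathbf 0$, and with a continuous multiplication by positive numbers, such that
$$a(y+z)=ay+az,\qquad a(by)=(ab)y,\qquad 1y=y,$$
and such that the norm $\|y\|=d(y,\mathbf 0)$ satisfies $\|ay\|=a\|y\|$ and
$$d(y+h,y)\le\|h\|.\tag{2.1}$$

From now on $\mathbb K$ is such a cone and $S=\{y:\|y\|=1\}$. By (2.1),
$$\big|\,\|y+h\|-\|y\|\,\big|\le\|h\|.\tag{2.2}$$
Examples are separable Banach spaces, their nonempty compact subsets with Minkowski addition and the Hausdorff metric, and $\mathbb R_+^d$ with the coordinatewise maximum and an $\ell^p$ metric.

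The following proposition adapts classical facts to this setting.

**Proposition 2.2.** *Let $X$ be strictly $\alpha$-stable in $\mathbb K$.*

*(i) There is a finite measure $\sigma$ on $S$ such that $x^\alpha\mathbf P\{X/\|X\|\in B,\ \|X\|>x\}\to\sigma(B)$ for all Borel sets $B$ with $\sigma(\partial B)=0$.*

*(ii) Let $\nu$ be the image of $\alpha u^{-\alpha-1}du\,\sigma(d\theta)$ under $(u,\theta)\mapsto u\theta$, and let $\mu$ be its restriction to $\{\|z\|>1\}$. Then $X\overset{\mathcal L}{=}W+Y$, where $W$ is the sum of the points of a Poisson process with intensity $\mu$, $Y$ is independent of $W$, and all moments of $\|Y\|$ are finite.*

*(iii) If $\alpha<2$ and $X$ is not a.s. constant, then $\sigma\ne0$.*

We write $c=\sigma(S)=\mu(\mathbb K)$.

In a separable Banach space, with $\alpha<2$, the measure $\nu$ is the Lévy measure of $X$. If $X$ is also symmetric, its law is the weak limit, as $\varepsilon\to0$, of the compound Poisson laws with Lévy measures $\nu|_{\{\|z\|>\varepsilon\}}$, see [2, Ch. 3]. We denote by $\zeta,\zeta',\zeta_j,\zeta_j'$ independent real variables with characteristic function $e^{-|v|^\alpha}$, and put $a_\alpha=\lim x^\alpha\mathbf P\{\zeta>x\}>0$.

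**Definition 2.3.** A bounded Borel function $f$ on $S$ is *admissible* if, for some $L$,
$$\Big|f\Big(\frac{y+h}{\|y+h\|}\Big)-f\Big(\frac y{\|y\|}\Big)\Big|\le L\frac{\|h\|}{\|y\|}\qquad\text{whenever }y\neq\mathbf 0,\ \|h\|\le\|y\|/2.$$

Constants are admissible, and so is the square of an admissible function. In the three examples above every Lipschitz function is admissible. We set
$$F_f(y)=f(y/\|y\|)\,\mathbf 1\{\|y\|>1\},\qquad G_f(x)=\mathbf E F_f(X/x),$$
so that $G_1=G$. For $z\in\mathbb K^k$ and $I\subset[k]=\{1,\dots,k\}$ let $z_I=\sum_{i\in I}z_i$, with $z_\emptyset=\mathbf 0$. For a function $H$ on $\mathbb K$ put
$$\Delta_kH(z)=\sum_{I\subset[k]}(-1)^{k-|I|}H(z_I).$$
Finally, $\ell(x)=\log x$ if $1/\alpha$ is an integer, and $\ell(x)=1$ otherwise.

## 3 The expansion of the tail

**Theorem 3.1.** *Let $X$ be strictly $\alpha$-stable in a sub-invariant cone, $\alpha>0$, and let $f$ be admissible. Then, as $x\to\infty$,*
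$$G_f(x)=\sum_{1\le k<1+1/\alpha}c_k(f)\,x^{-k\alpha}+O\big(x^{-\alpha-1}\ell(x)\big),\qquad c_k(f)=\frac1{k!}\int\Delta_kF_f\,d\nu^k.\tag{3.1}$$
*These integrals converge absolutely, and $c_1(f)=\int f\,d\sigma$.*

We write $c_k=c_k(1)$. To identify the next term, suppose that
$$D(\theta;h)=\lim_{s\downarrow0}\frac{\|\theta+sh\|-1}{s}\quad\text{exists for all }\theta\in S,\ h\in\mathbb K.\tag{3.2}$$
This holds in the three examples, where $s\mapsto\|\theta+sh\|$ is convex. Put
$$q(h)=\int_SD(\theta;h)\,\sigma(d\theta).$$
Then $q(ah)=aq(h)$, and $|q(y+h)-q(y)|\le c\|h\|$ by (2.2).

Call *truncation of $q$* any bounded Borel function $\Phi$ such that $\Phi(\mathbf 0)=0$, $|\Phi(y+h)-\Phi(y)|\le C\|h\|$, and $\Phi(th)/t\to q(h)$ as $t\downarrow0$ for every $h$. One example is $\max(-1,\min(q,1))$.

**Theorem 3.2.** *Let $X$ be as in Theorem 3.1 and assume (3.2). There is a number $\Lambda$ such that, for every truncation $\Phi$ of $q$ and suitable constants $d_k(\Phi)$,*
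$$x\,\mathbf E\Phi(X/x)=\sum_{1\le k<1/\alpha}d_k(\Phi)\,x^{1-k\alpha}+(\Lambda+o(1))\,\ell(x).\tag{3.3}$$
*With this number,*
$$G(x)=\sum_{1\le k<1+1/\alpha}c_kx^{-k\alpha}+(\alpha\Lambda+o(1))\,x^{-\alpha-1}\ell(x).\tag{3.4}$$

Both theorems are proved in Section 5.

**Remark 1.** For $\alpha>1$, dominated convergence in (3.3) gives $\Lambda=\mathbf Eq(X)$. For $\alpha\le1$ this mean may not exist, and $\Lambda$ is its finite part, or the coefficient of its logarithmic divergence.

In our examples $\Lambda$ is computed from the integral
$$J(x)=\int_{1/x}^\infty(1-e^{-v^\alpha})\,v^{-2}\,dv.$$
Subtract from $1-e^{-v^\alpha}$ the terms $v^{k\alpha}$, $k<1/\alpha$, of its series, and use the Cauchy–Saalschütz formula for the Gamma function. We find that $J$ has an expansion of the form (3.3), with $\Lambda$ equal to
$$\lambda_\alpha=\begin{cases}\Gamma(1-1/\alpha),&1/\alpha\notin\mathbb N,\\ (-1)^{j-1}/j!,&1/\alpha=j\in\mathbb N.\end{cases}$$
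This number is never zero.

**Corollary 3.3.** *For every $\alpha>0$ the order of the remainder in (3.1) is attained. Formula (1.3) holds for all strictly $\alpha$-stable laws on all sub-invariant cones if and only if $\alpha<1/2$.*

*Proof.* Take $\mathbb R_+^2$ with the coordinatewise maximum and the $\ell^1$ metric. Let $X$ have independent coordinates with distribution function $\exp(-u^{-\alpha})$. Then $\sigma=\delta_{(1,0)}+\delta_{(0,1)}$ and $q(h)=h_1+h_2$. For $\Phi(h)=\min(h_1,1)+\min(h_2,1)$ we have $x\mathbf E\Phi(X/x)=2J(x)$. Hence $\Lambda=2\lambda_\alpha\ne0$.

For $\alpha\ge1/2$, the expansion (3.4) with $\Lambda\neq0$ contradicts (1.3). For $\alpha<1/2$ we have $3\alpha<\alpha+1$, and (1.3) follows from (3.1). $\square$

**Corollary 3.4.** *Let $\mathbb B$ be a real separable Banach space and $0<\alpha<2$. The norm is Gâteaux differentiable on $S$ if and only if $\Lambda=0$ for every strictly $\alpha$-stable law on $\mathbb B$.*

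*Proof.* If the norm is Gâteaux differentiable, $q$ is a bounded linear functional, so $q(X)$ is a real strictly stable variable. Thus $\mathbf Ee^{iq(X)/x}=\exp(-wx^{-\alpha})$ for some $w\in\mathbb C$. For $\Phi=\sin q$, the function $\mathbf E\Phi(X/x)$ is a power series in $x^{-\alpha}$, and (3.3) forces $\Lambda=0$.

Otherwise there are $\theta,\eta\in S$, necessarily linearly independent, with $A=D(\theta;\eta)+D(\theta;-\eta)>0$. Put $A'=D(\eta;\theta)+D(\eta;-\theta)\ge0$ and $X=\zeta\theta+\zeta'\eta$. Since $\Lambda$ is determined by $G$, we may work in the plane spanned by $\theta$ and $\eta$.

The measure $\sigma$ gives mass $a_\alpha$ to each of $\pm\theta,\pm\eta$. Using $D(-\theta;h)=D(\theta;-h)$ and $D(\theta;u\theta+h)=u+D(\theta;h)$, we get
$$q(u\theta+v\eta)=a_\alpha(A'|u|+A|v|).$$
The function $\Psi(u)=\frac2\pi\int_1^\infty(1-\cos uw)w^{-2}dw$ is bounded and Lipschitz, and $\Psi(u)=|u|+O(u^2)$. Replacing $|\cdot|$ by $\Psi$ therefore gives a truncation of $q$. As $x\mathbf E\Psi(\zeta/x)=\frac2\pi J(x)$, we obtain $\Lambda=\frac2\pi a_\alpha(A+A')\lambda_\alpha\ne0$. $\square$

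For $\alpha<1$, Theorem 3.1 shows that the second term of $G$ is always $O(x^{-2\alpha})$. For $\alpha>1$ and $\Lambda=0$, its order is still to be found. In a Banach space put
$$\delta(y,h)=\|y+h\|+\|y-h\|-2\|y\|,\qquad \rho(s)=\int_S\big(\mathbf E\|\theta+sX\|-1\big)\,\sigma(d\theta).$$
The norm is called *$p$-smooth* if $\sup_{\theta,\eta\in S}\delta(\theta,u\eta)=O(u^p)$ as $u\downarrow0$.

**Theorem 3.5.** *Let $\mathbb B$ be a real separable Banach space and $1<\alpha<2$.*

*(a) Every strictly $\alpha$-stable law on $\mathbb B$ satisfies*
$$G(x)=cx^{-\alpha}+\alpha x^{-\alpha}\rho(1/x)+O(x^{-2\alpha}).\tag{3.5}$$

*(b) All these laws satisfy $G(x)=cx^{-\alpha}+O(x^{-2\alpha})$ if and only if (1.4) holds.*

*(c) Let $1<p<\alpha$. All these laws satisfy $G(x)=cx^{-\alpha}+O(x^{-\alpha-p})$ if and only if the norm is $p$-smooth.*

This theorem is also proved in Section 5.

## 4 The asymptotic normality of estimators

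Let the sample consist of independent copies of a strictly $\alpha$-stable $X$ with $c>0$. By Proposition 2.2, for $\alpha<2$ this excludes only constants. Ties in a group are broken by the index. If a whole group equals $\mathbf 0$, we take $\varkappa_{m,i}=1$ and a fixed direction. Put $\bar\sigma=\sigma/c$ and $\bar\sigma(f)=\int f\,d\bar\sigma$.

**Theorem 4.1.** *Let $\mathbb K$ be a sub-invariant cone and $r_\alpha=2/(2+\max(1,\alpha))$. If $0<r<r_\alpha$, then (1.2) holds, and for every admissible $f$*
$$\sqrt n\,\big(\hat\sigma_N(f)-\bar\sigma(f)\big)\Rightarrow\mathcal N\big(0,\ \bar\sigma(f^2)-\bar\sigma(f)^2\big).\tag{4.1}$$
*For every $\alpha>0$ there are a sub-invariant cone and a strictly $\alpha$-stable law with $c>0$ such that $\sqrt n(\hat\alpha_N-\alpha)$ is not tight for any $r\in(r_\alpha,1)$.*

In a given Banach space the critical value is determined by the norm.

**Theorem 4.2.** *Let $\mathbb B\ne\{0\}$ be a real separable Banach space, $1<\alpha<2$, and*
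$$p_*=\sup\{p\in[1,\alpha]:\text{ the norm is $p$-smooth}\},\qquad r_*=\frac{2p_*}{2p_*+\alpha}.$$
*If $0<r<r_*$, then (1.2) holds for every non-degenerate strictly $\alpha$-stable law on $\mathbb B$. If $r_*<r<1$, there is such a law for which $\sqrt n(\hat\alpha_N-\alpha)$ is not tight.*

**Remark 2.** In a separable $L^p$ space of dimension at least two, $1\le p<\infty$, we have $p_*=\min(p,\alpha)$. So all $r<2/3$ are valid for all these laws exactly when $p\ge\alpha$. For $\alpha=3/2$ in the plane, $r_*=2/3$ with the Euclidean norm and $r_*=4/7$ with the $\ell^1$ norm.

**Remark 3.** Relation (4.1) concerns admissible functions. We claim no rate for indicators of arbitrary $\sigma$-continuity sets.

## 5 Proofs

*Preliminary remarks.* Constants $C$ may depend on the law of $X$ and on the test functions, but not on $k,s,t,R,m,n$.

Let $\Sigma_j=X_1+\dots+X_j\overset{\mathcal L}{=}j^{1/\alpha}X$ and $\Sigma_j^*=\max_{i\le j}\|\Sigma_i\|$. There is a constant $C_0$ such that
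$$\mathbf P\{\Sigma_j^*>x\}\le C_0\,j\,x^{-\alpha},\qquad j\ge1,\ x>0.\tag{5.1}$$
Indeed, choose $A>0$ with $G(A)\le1/3$, and stop at the first $i\le n$ with $\|\Sigma_i\|>2An^{1/\alpha}$. With probability at least $2/3$, the sum of the remaining terms has norm at most $An^{1/\alpha}$, and then $\|\Sigma_n\|>An^{1/\alpha}$ by (2.2). Hence $\mathbf P\{\Sigma_n^*>2An^{1/\alpha}\}\le1/2$.

If $\Sigma_n^*\le2An^{1/\alpha}$, every sum of consecutive terms among $X_1,\dots,X_n$ has norm at most $4An^{1/\alpha}$. Considering $[n/j]$ disjoint blocks of length $j$, we get
$$\big(1-\mathbf P\{\Sigma_j^*>4An^{1/\alpha}\}\big)^{[n/j]}\ge1/2.$$
Thus $\mathbf P\{\Sigma_j^*>4An^{1/\alpha}\}\le2j/n$ for all $j$ and $n$, which gives (5.1).

*Proof of Proposition 2.2.* (i) We use the single large jump argument, as in [1] and [14]. Let $\nu_n=n\mathbf P\{n^{-1/\alpha}X\in\cdot\}$. Let $g:\mathbb K\to[0,1]$ be $L$-Lipschitz and vanish on $\{\|y\|\le b\}$, and let $0<\varepsilon\le b/4$. For $n=jk$ put
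$$\eta_i=n^{-1/\alpha}X_i,\quad T_i=\eta_1+\dots+\eta_i,\quad\tau=\min\{i:\|T_i\|>\varepsilon\},\quad p=C_0\varepsilon^{-\alpha}/k.$$

If $\tau>j$, then $g(T_j)=0$. By (5.1), the event $\{\tau\le j,\ \|\eta_{\tau+1}+\dots+\eta_j\|>\varepsilon\}$ has probability at most $p^2$. On the rest of $\{\tau\le j\}$ we have $d(T_j,\eta_\tau)\le2\varepsilon$, so
$$|g(T_j)-g(\eta_\tau)|\le2L\varepsilon\,\mathbf 1\{\|\eta_\tau\|>b/2\}.$$
Moreover, $\tau\ge i$ and $g(\eta_i)\ne0$ imply $\tau=i$. Hence $\mathbf E[g(\eta_\tau);\tau\le j]=\sum_{i\le j}\mathbf P\{\tau\ge i\}\,\mathbf Eg(\eta_1)$, which differs from $j\mathbf Eg(\eta_1)$ by at most $p^2$. Since $T_j\overset{\mathcal L}{=}k^{-1/\alpha}X$, multiplication by $k$ gives
$$|\nu_k(g)-\nu_{jk}(g)|\le2C_0^2\varepsilon^{-2\alpha}/k+2L\varepsilon C_0(b/2)^{-\alpha}.$$

Comparing $\nu_j$ and $\nu_k$ with $\nu_{jk}$, we see that $\nu_n(g)$ is a Cauchy sequence, uniformly in such $g$. So for every Lipschitz cut-off $\chi$ vanishing near $\mathbf 0$, the finite measures $\chi\nu_n$ are Cauchy in the bounded Lipschitz metric. As $\mathbb K$ is complete and separable, they converge weakly [10, §11.5]. Thus there is a measure $\nu$ on $\mathbb K\setminus\{\mathbf 0\}$ with $\nu_n(g)\to\nu(g)$ for all bounded continuous $g$ vanishing near $\mathbf 0$.

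The identity $\nu_n(g(l^{-1/\alpha}\cdot))=\nu_{nl}(g)/l$ gives $\nu(g(a\,\cdot))=a^\alpha\nu(g)$ for rational $a^\alpha$, and then for all $a>0$ by continuity. Hence $\nu$ has the form stated in (ii), with $\sigma(B)=\nu\{\|y\|>1,\ y/\|y\|\in B\}$. The portmanteau theorem gives (i) along $x=n^{1/\alpha}$, and monotonicity gives it in general.

(ii) Let $p_n=\mathbf P\{\|\eta_1\|>1\}$, so that $np_n\to c$. Take mutually independent $\eta_i'$, $\eta_i''$ and $K$. Here $\eta_i'$ and $\eta_i''$ have the law of $\eta_1$ given $\|\eta_1\|\le1$ and given $\|\eta_1\|>1$, and $K$ is binomial $(n,p_n)$. Then
$$X\overset{\mathcal L}{=}\sum_{i\le K}\eta_i''+\sum_{K<i\le n}\eta_i'.$$
The mean norm of $\sum_{i\le K}\eta'_i$ is at most $np_n\mathbf E\|\eta_1'\|\to0$. By (2.1), $W_n+Y_n\Rightarrow X$, where $W_n=\sum_{i\le K}\eta_i''$ and $Y_n=\sum_{i\le n}\eta_i'$ are independent. By the convergence of $\nu_n$ and the continuity of addition, $W_n\Rightarrow W$.

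For large $n$, the law of $(\eta_i')_{i\le n}$ is at most $(1-p_n)^{-n}\le C$ times the law of $(\eta_i)_{i\le n}$. So $(Y_n)$ is tight, and any weak limit point $Y$ satisfies $W+Y\overset{\mathcal L}{=}X$.

By the same domination and (5.1), the maximal norm $Y_n^*$ of the partial sums of the $\eta_i'$ satisfies $\mathbf P\{Y_n^*>A\}\le1/2$ for some fixed $A$. When a partial sum first exceeds a level in norm, it does so by at most $1$. Induction gives $\mathbf P\{Y_n^*>l(A+1)\}\le2^{-l}$, and this bound passes to $\|Y\|$.

(iii) Let $\sigma=0$, and let $g:\mathbb K\to[0,1]$ be 1-Lipschitz. The Efron–Stein inequality [5, Th. 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2$ if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one. Take $Z=g(T_n)$, and obtain $Z_i$ by omitting $\eta_i$. By (2.1),
$$\operatorname{Var}g(X)\le n\mathbf E\min(\|\eta_1\|^2,1)=\int_0^12u\,\nu_n\{\|y\|>u\}\,du.$$
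For $\alpha<2$ this tends to $0$, by (5.1) and dominated convergence. Hence $X$ is constant. $\square$

The next lemma reduces an expansion to estimates on the sets
$$A_k=\{z\in\mathbb K^k:1<\min_i\|z_i\|\le2\}.$$

**Lemma 5.1.** *Let $H$ be a bounded Borel function with $H(\mathbf 0)=0$. Put*
$$B_0(t)=\mathbf E\big[H(t(W+Y))-H(tW)\big],\qquad B_k(t)=\int_{A_k}\Delta_kH(tz)\,\nu^k(dz).$$
*Suppose that, for some $\gamma>0$ and all $0<t\le1/8$, $k\ge1$,*
$$|B_0(t)|\le Ct^\gamma,\qquad\int_{A_k}|\Delta_kH(tz)|\,\nu^k(dz)\le C^kt^\gamma.\tag{5.2}$$
*Then $\Delta_kH$ is $\nu^k$-integrable for $k\alpha<\gamma$, and as $t\to0$ the difference*
$$\mathbf EH(tX)-\sum_{1\le k<\gamma/\alpha}\frac{t^{k\alpha}}{k!}\int\Delta_kH\,d\nu^k$$
*is $O(t^\gamma)$ if $\gamma/\alpha\notin\mathbb N$, and $O(t^\gamma\log\frac1t)$ if $\gamma/\alpha=j\in\mathbb N$. If also $t^{-\gamma}B_k(t)\to b_k$ for all $k\ge0$, the difference divided by $t^\gamma$, respectively by $t^\gamma\log\frac1t$, tends to*
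$$b_0+\sum_{k\ge1}\frac{b_k}{k!\,(1-2^{\gamma-k\alpha})},\qquad\text{respectively to}\qquad\frac{b_j}{j!\,\log2}.\tag{5.3}$$

*Proof.* We have $\mathbf EH(tW)=e^{-c}\sum_k\frac1{k!}\int H(tz_{[k]})\,d\mu^k$. Expanding $e^{-c}$ and multiplying the two series gives $\sum_{k\ge1}\frac1{k!}\int\Delta_kH(tz)\,d\mu^k$. Now $\mu^k$ is the restriction of $\nu^k$ to the disjoint union of the sets $2^lA_k$, $l\ge0$. By homogeneity of $\nu$,
$$\mathbf EH(tX)=B_0(t)+\sum_{k\ge1}\frac1{k!}\sum_{l\ge0}2^{-lk\alpha}B_k(2^lt).\tag{5.4}$$
Since $H$ is bounded and $\nu^k(A_k)\le c^k$, the integral in (5.2) is at most $C^k\min(t^\gamma,1)$ for all $t>0$. We distinguish three cases.

If $k\alpha>\gamma$, the $l$-th term of the inner sum is at most $C^kt^\gamma2^{l(\gamma-k\alpha)}$ in absolute value. These bounds are summable in $l$ and, with the weights $1/k!$, in $k$. If $b_k$ exists, the inner sum divided by $t^\gamma$ tends to $b_k/(1-2^{\gamma-k\alpha})$.

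If $k\alpha<\gamma$, the bounds are summable over all $l\in\mathbb Z$. Thus $\Delta_kH$ is integrable, and the sum over $\mathbb Z$ equals $t^{k\alpha}\int\Delta_kH\,d\nu^k$. From it we must subtract the sum over $l<0$. The latter is $O(t^\gamma)$, and equals $t^\gamma\big(b_k/(2^{\gamma-k\alpha}-1)+o(1)\big)$ if $b_k$ exists.

If $k\alpha=\gamma$, the inner sum is $t^\gamma\sum_{l\ge0}(2^lt)^{-\gamma}B_k(2^lt)$. The terms with $2^lt>1$ have a bounded sum. The other $\log_2\frac1t+O(1)$ terms are bounded, and their average tends to $b_k$ if $b_k$ exists.

Inserting the three cases in (5.4) proves the lemma. $\square$

Let $F=F_f$ with $f$ admissible, and let $\omega_s(u)=\mathbf 1\{|u-1|\le s\}+s\mathbf 1\{u>1\}$. By (2.2) and Definition 2.3,
$$|F(y+h)-F(y)|\le C\,\omega_s(\|y\|)\qquad\text{for }\|h\|\le s\le1/4.\tag{5.5}$$
In the next lemma the homogeneity of $\nu$ takes the place of smoothness of the norm. For $R>2$, let $E_R$ be the set of $z\in\mathbb K^k$ having at least two components of norm greater than $R$.

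**Lemma 5.2.** *For $k\ge1$, $I\subset[k]$, $t>0$ and $0<s\le1/4$,*
$$\int\omega_s(t\|z_I\|)\,d\mu^k\le C^ks\,t^\alpha,\qquad\int_{E_R}\omega_s(t\|z_I\|)\,d\mu^k\le C^ks\,t^\alpha R^{-\alpha}.$$

*Proof.* Let $E$ be the set $\{\min\|z_i\|>1\}$ in the first case, and its intersection with $E_R$ in the second. Put $V(u)=\nu^k(E\cap\{t\|z_I\|>u\})$. For $\lambda\ge1$ we have $\lambda E\subset E$, so
$$V(\lambda u)\ge\lambda^{-k\alpha}V(u).$$
Taking $u=1-2s$ and $\lambda=(1+s)/(1-2s)\le1+6s$, we get $V(1-2s)-V(1+s)\le6k\alpha s\,V(1/2)$. The integral is therefore at most $(6k\alpha+1)s\,V(1/2)$.

If $t\|z_I\|>1/2$, some component has norm greater than $1/(2kt)$. Hence $V(1/2)\le kc^k(2kt)^\alpha$. On $E_R$ another component has norm greater than $R$, which gives the additional factor $kR^{-\alpha}$. $\square$

*Proof of Theorem 3.1.* We check (5.2) for $H=F$ and $\gamma=1+\alpha$. On $A_k$ some component $z_i$ has norm at most $2$. Pairing $I$ with $I\cup\{i\}$ and using (5.5), we obtain for $t\le1/8$
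$$|\Delta_kF(tz)|\le C\sum_{I\subset[k]}\omega_{2t}(t\|z_I\|).\tag{5.6}$$
Lemma 5.2 now gives the second bound in (5.2). Similarly, if $t\|h\|\le1/4$,
$$\int\big|F(t(z_{[k]}+h))-F(tz_{[k]})\big|\,d\mu^k\le C^k\|h\|\,t^{1+\alpha},\tag{5.7}$$
and for $k=0$ the left side vanishes. Take $h=Y$ and sum with the weights $e^{-c}/k!$. Since $\mathbf E\|Y\|<\infty$ and $\mathbf P\{t\|Y\|>1/4\}=o(t^{1+\alpha})$, the first bound follows. Lemma 5.1 with $t=1/x$ gives (3.1). $\square$

*Proof of Theorem 3.2.* A truncation $\Phi$ satisfies (5.2) with $\gamma=1$, because $|\Delta_k\Phi(tz)|\le C2^kt$ on $A_k$ and $|B_0(t)|\le Ct\,\mathbf E\|Y\|$. By dominated convergence the limits in Lemma 5.1 are
$$b_0=\mathbf E[q(W+Y)-q(W)],\qquad b_k=\int_{A_k}\Delta_kq\,d\nu^k.$$
They do not depend on $\Phi$. This proves (3.3), with $\Lambda$ given by (5.3).

Now let $F=F_1$ and $\gamma=1+\alpha$. We shall show that the corresponding limits $b_k'$ exist and satisfy
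$$b_0'=\alpha b_0,\qquad b_1'=0,\qquad b_k'=\alpha k\,b_{k-1}\quad(k\ge2).\tag{5.8}$$
Since $1+\alpha-k\alpha=1-(k-1)\alpha$, the constant (5.3) for $F$ is then $\alpha\Lambda$, which proves (3.4).

Consider first one large point. For $t\|h\|\le1/2$ put
$$\varphi_t(h)=t^{-1-\alpha}\int\big[F(t(y+h))-F(ty)\big]\,\nu(dy).$$
The substitution $ty=(1+tv)\theta$ and (2.2) give
$$\varphi_t(h)=\alpha\int_S\int_{|v|\le\|h\|}\Big[\mathbf 1\{\|(1+tv)\theta+th\|>1\}-\mathbf 1\{v>0\}\Big]\frac{dv\,\sigma(d\theta)}{(1+tv)^{1+\alpha}}.$$
By (3.2),
$$\|(1+tv)\theta+th\|=(1+tv)\Big\|\theta+\frac{t}{1+tv}h\Big\|=1+t\big(v+D(\theta;h)\big)+o(t).$$
Therefore
$$|\varphi_t(h)|\le C\|h\|,\qquad\varphi_t(h)\to\alpha q(h)\quad\text{as }t\to0.\tag{5.9}$$

Clearly $B_1(t)=0$ for $t\le1/2$. Let $k\ge2$. By (5.6) and Lemma 5.2, the set $E_R$ contributes at most $C^kR^{-\alpha}$ to $t^{-1-\alpha}B_k(t)$. Outside $E_R$, and for $tkR\le1/2$, the integrand vanishes unless exactly one component has norm greater than $R$. If this component is $z_k$, then
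$$\Delta_kF(tz)=\sum_{I\subset[k-1]}(-1)^{k-1-|I|}\big[F(t(z_k+z_I))-F(tz_k)\big].$$
The brackets vanish for $\|z_k\|\le R$, so we may integrate over all $z_k$. By symmetry, the complement of $E_R$ contributes
$$k\int_{A_{k-1}\cap\{\max\|z_i\|\le R\}}\Delta_{k-1}\varphi_t\,d\nu^{k-1}.$$
Let $t\to0$, using (5.9), and then $R\to\infty$. This gives $b_k'=\alpha kb_{k-1}$.

For fixed $h$ and $k\ge1$ we treat
$$t^{-1-\alpha}\int\big[F(t(z_{[k]}+h))-F(tz_{[k]})\big]\,d\mu^k$$
in the same way. For small $t$, the set $E_R$ contributes at most $C^k\|h\|R^{-\alpha}$, and its complement contributes
$$k\int_{\{\max\|z_i\|\le R\}}\big[\varphi_t(z_{[k-1]}+h)-\varphi_t(z_{[k-1]})\big]\,d\mu^{k-1}.$$
So the limit is $\alpha k\int[q(z_{[k-1]}+h)-q(z_{[k-1]})]\,d\mu^{k-1}$. Take $h=Y$ and sum with the weights $e^{-c}/k!$. The event $\{t\|Y\|>1/4\}$ is negligible as before, and (5.7) provides domination on its complement. We get $b_0'=\alpha b_0$, and (5.8) is proved. $\square$

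*Proof of Theorem 3.5.* (a) Let $x\ge4$ and realise $X$ as $W+Y$. Let $Z$ be obtained from $X$ by removing the Poisson points of norm greater than $x/4$. These points are independent of $Z$, and their mean number is $O(x^{-\alpha})$.

Suppose that $\|Z\|>x$, that $\|Y\|\le x/2$, and that the Poisson process has $j$ points. Then two of them have norm greater than $x/(4j)$. Hence
$$\mathbf P\{\|Z\|>x\}\le\mathbf P\{\|Y\|>x/2\}+\sum_j\frac{c^j}{j!}\,j^2\Big(\frac{4j}x\Big)^{2\alpha}=O(x^{-2\alpha}).$$
The function $\psi(h)=\nu\{y:\|y\|>1/4,\ \|y+h\|>1\}$ is bounded, and $\mathbf P\{Z\ne X\}=O(x^{-\alpha})$. Conditioning on the number of removed points gives
$$G(x)=x^{-\alpha}\mathbf E\psi(Z/x)+O(x^{-2\alpha})=x^{-\alpha}\mathbf E\psi(X/x)+O(x^{-2\alpha}).$$

Let $\|h\|\le1/2$ and $\theta\in S$. By convexity, $\{u>0:\|u\theta+h\|>1\}=(u_\theta,\infty)$, where $|u_\theta-1|\le\|h\|$. Thus $\psi(h)=\int u_\theta^{-\alpha}\,\sigma(d\theta)$, and
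$$1/u_\theta=\|\theta+h/u_\theta\|=\|\theta+h\|+O(\|h\|^2)$$
uniformly in $\theta$. Since $\psi$ is bounded, it follows that for all $h$
$$\psi(h)=c+\alpha\int_S(\|\theta+h\|-1)\,\sigma(d\theta)+O\big(\min(\|h\|^2,\|h\|)\big).$$
At $h=X/x$ the last term has mean $O(x^{-\alpha})$, by (5.1) and $1<\alpha<2$. This proves (3.5).

*Sufficiency in (b) and (c).* By (1.1), $\mathbf EX=0$. So the integrand defining $\rho$ is nonnegative, by Jensen's inequality. Moreover $\rho$ is convex and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. For the symmetric stable vector $\tilde X=X_1-X_2$, Jensen's inequality also gives
$$\mathbf E\|\theta+sX\|-1\le\mathbf E\|\theta+s\tilde X\|-1=\tfrac12\mathbf E\,\delta(\theta,s\tilde X).\tag{5.10}$$
If the norm is $p$-smooth, then $\delta(\theta,h)\le C\|h\|^p$ for all $h$. For $p<\alpha$ this gives $\rho(s)=O(s^p)$, as required in (c).

Now assume (1.4). Put $g(u)=\int_0^u\min(1,(2v-1)_+)\,dv$ and $U(y)=g(\|y\|)$. The function $U$ is nonnegative, convex and 1-Lipschitz. Also $g(v)\le g(u)+g'(u)(v-u)+(v-u)^2$. Therefore, for $\eta\in S$,
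$$0\le U(y+u\eta)+U(y-u\eta)-2U(y)\le\min\big(2u,\ \mathbf 1\{\|y\|\ge\tfrac12\}\,\delta(y,u\eta)+2u^2\big).$$
By homogeneity,
$$\int_0^\infty\delta(y,u\eta)\,\frac{du}{u^{1+\alpha}}=\|y\|^{1-\alpha}\int_0^\infty\delta\Big(\frac y{\|y\|},u\eta\Big)\frac{du}{u^{1+\alpha}},$$
and (1.4) shows that this is bounded for $\|y\|\ge1/2$.

Let $\tilde\nu$ be the Lévy measure of $\tilde X$, so that $s\tilde X$ has Lévy measure $s^\alpha\tilde\nu$. By symmetry of $\tilde\nu$ and the last two displays,
$$s^\alpha\int_{\|h\|>\varepsilon}\big(U(y+h)-U(y)\big)\,\tilde\nu(dh)\le Cs^\alpha\qquad\text{for all }y\text{ and }\varepsilon>0.$$
Let $Z_\varepsilon$ be compound Poisson with Lévy measure $s^\alpha\tilde\nu|_{\{\|h\|>\varepsilon\}}$. Adding its jumps one at a time, we get $\mathbf EU(\theta+Z_\varepsilon)\le U(\theta)+Cs^\alpha$. As $Z_\varepsilon\Rightarrow s\tilde X$, Fatou's lemma gives the same bound for $\mathbf EU(\theta+s\tilde X)$. Finally $u-1\le g(u)-g(1)$, so (5.10) yields $\rho(s)=O(s^\alpha)$.

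*Necessity in (b) and (c).* Given $\theta_j,\eta_j\in S$, let
$$X=\sum_{j\ge1}2^{-j}(\zeta_j\theta_j+\zeta_j'\eta_j).$$
The series converges absolutely a.s., and $X$ is strictly $\alpha$-stable. Lévy measures add under convolution, so $\sigma(\{\theta_j\})\ge a_\alpha2^{-j\alpha}$. Keep only this atom in the definition of $\rho$, and apply Jensen's inequality conditionally on $\zeta_j'$. For every $j$ we obtain
$$\rho(s)\ge\tfrac12a_\alpha2^{-j\alpha}\,\mathbf E\,\delta(\theta_j,s2^{-j}|\zeta|\eta_j).\tag{5.11}$$

If (1.4) fails, choose $\theta_j,\eta_j$ so that the integral in (1.4) is at least $j4^{j\alpha}$. The density of $|\zeta|$ is asymptotic to $2\alpha a_\alpha u^{-1-\alpha}$. By (5.11) and Fatou's lemma, $\liminf_{s\to0}s^{-\alpha}\rho(s)\ge\alpha a_\alpha^2\,j$ for every $j$. In view of (3.5), this proves (b).

If the norm is not $p$-smooth, choose $\theta_j,\eta_j$ and $0<u_j\le4^{-j}$ with $\delta(\theta_j,u_j\eta_j)\ge j4^{j\alpha}u_j^p$. Put $s_j=2^ju_j/\mathbf E|\zeta|$, so that $s_j\to0$. By (5.11) and the convexity of $\delta(\theta_j,\cdot)$,
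$$\rho(s_j)\ge\tfrac12a_\alpha\,j\,2^{j\alpha}u_j^p.$$
As $p<\alpha$, we get $\rho(s_j)/s_j^p\to\infty$. This proves (c). $\square$

It remains to pass from the tail to the estimators.

**Lemma 5.3.** *Let $c>0$, $\gamma>0$ and $r(\gamma)=2\gamma/(2\gamma+\alpha)$.*

*(a) If $G(x)=cx^{-\alpha}+O(x^{-\alpha-\gamma})$ and $r<r(\gamma)$, then (1.2) holds. If moreover $f$ is bounded and $G_g(x)=\sigma(g)x^{-\alpha}+O(x^{-\alpha-\gamma})$ for $g=f$ and $g=f^2$, then (4.1) holds.*

*(b) If $\|X\|$ has no atoms, $G(x)-cx^{-\alpha}\sim c'x^{-\alpha-\gamma}$ with $c'\ne0$, and $r>r(\gamma)$, then $\sqrt n(\hat\alpha_N-\alpha)$ is not tight.*

*Proof.* Let $M=\max_{i<m}\|X_i\|$. Then $m^{-1/\alpha}M$ converges in law to a Fréchet variable, and $\mathbf P\{M\le x\}\le\exp(-(m-1)x^{-\alpha}/C)$ for $x\ge1$. So each moment of $m^{1/\alpha}/\max(M,1)$ is bounded in $m$. Consequently
$$m\,\mathbf E|w(M)|=O(m^{-\gamma/\alpha})\quad\text{for every bounded }w\text{ with }w(x)=O(x^{-\alpha-\gamma}).\tag{5.12}$$

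The probability that the largest norm in a group is tied is
$$\pi_m=1-m\mathbf EG(M)\le m\,\mathbf E[G(M-)-G(M)].$$
Also $\mathbf P\{\varkappa_{m,1}<u\}=m\mathbf EG(M/u)$ for $0<u\le1$. Integrating in $u$, we get
$$e_m:=\mathbf E\varkappa_{m,1}-\frac\alpha{1+\alpha}=\frac{\pi_m}{1+\alpha}+m\,\mathbf EQ(M),\qquad Q(x)=\int_0^1\big[u^\alpha G(x)-G(x/u)\big]\,du.\tag{5.13}$$
Similarly, for bounded $g$,
$$|\mathbf Eg(\theta_{m,1})-\bar\sigma(g)|\le m\,\mathbf E|G_g(M)-\bar\sigma(g)G(M)|+2\pi_m\sup|g|.$$

In case (a), the bound (5.12) applies to all these terms. So the biases are $O(m^{-\gamma/\alpha})=o(n^{-1/2})$. It also gives $\mathbf P\{\varkappa_{m,1}<u\}\to u^\alpha$, whence $\operatorname{Var}\varkappa_{m,1}\to\alpha(\alpha+1)^{-2}(\alpha+2)^{-1}$. The summands are bounded and i.i.d. for each $N$. Lindeberg's theorem gives (4.1) and, with the delta method, (1.2).

The sequence $\sqrt n(S_n/n-\mathbf E\varkappa_{m,1})$ is always tight, and $S_n/n=\hat\alpha_N/(1+\hat\alpha_N)$ is a Lipschitz function of $\hat\alpha_N$. Hence
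$$\text{if $\sqrt n\,e_m$ is unbounded, then $\sqrt n(\hat\alpha_N-\alpha)$ is not tight.}\tag{5.14}$$
In case (b), $\pi_m=0$ and $Q(x)\sim c'x^{-\alpha-\gamma}\int_0^1u^\alpha(1-u^\gamma)\,du$. By uniform integrability, $m^{\gamma/\alpha}e_m$ has a nonzero limit, and (5.14) applies. $\square$

*Proof of Theorem 4.1.* By Theorem 3.1, the tail conditions of Lemma 5.3(a) hold with every $\gamma<\min(1,\alpha)$. Since $r(\min(1,\alpha))=r_\alpha$, the first assertion follows.

For the second we use Lemma 5.3(b). If $\alpha\le1$, take the Fréchet law on $\mathbb R_+$ with the maximum operation. Then $G(x)=1-\exp(-x^{-\alpha})$ and $\gamma=\alpha$. If $\alpha>1$, take the law from Corollary 3.3, for which $\gamma=1$. $\square$

*Proof of Theorem 4.2.* If $r<r_*=r(p_*)$, choose $\gamma<p_*$ with $r<r(\gamma)$. Then $G(x)=cx^{-\alpha}+O(x^{-\alpha-\gamma})$, by Theorem 3.1 if $\gamma\le1$ and by Theorem 3.5(c) otherwise. Lemma 5.3(a) gives (1.2).

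Let $r>r_*$. If $p_*=\alpha$, take $X=\zeta\theta$ with $\theta\in S$. It satisfies (1.3) with the classical coefficient $c_2=-\Gamma(2\alpha)\sin(\pi\alpha)/\pi\ne0$, see [12, §XVII.6] and [13]. So Lemma 5.3(b) applies with $\gamma=\alpha$.

If $p_*<\alpha$, choose $p\in(p_*,\alpha)$ with $r>r(p)$. Take the law from the proof of Theorem 3.5(c), for which $\rho(s_j)/s_j^p\to\infty$. By convexity, $\rho(s)-\rho(us)\ge(1-u)\rho(s)$ for $0\le u\le1$. So (3.5) gives
$$Q(x)\ge C^{-1}x^{-\alpha}\rho(1/x)-Cx^{-2\alpha},\qquad x\ge1.$$
The probability that $m^{1/\alpha}/2\le M\le m^{1/\alpha}$ has a positive limit, and $\rho$ is nonnegative and nondecreasing. From (5.12) and (5.13) we get, for large $m$,
$$e_m\ge C^{-1}\rho(m^{-1/\alpha})-C/m.$$
Since $m\sim N^{1-r}$, for every large $j$ there is an $N$ with $s_j\le m^{-1/\alpha}\le2s_j$. Along these $N$ we have $m^{p/\alpha}e_m\to\infty$, and hence $\sqrt n\,e_m\to\infty$. Now (5.14) completes the proof. $\square$
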